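# Regret versus Recall in Distributed Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed associative memory should let each agent retrieve past key–value pairs from across a network. Existing guarantees bound the regret, which scores each pair only once, before it is stored. This work determines how much recall is compatible with small regret when agents learn through delayed gradient queries. For Lipschitz convex losses, regret $R$ over $T$ rounds forces a recall error of order $\max\{\sigma T/\sqrt R,(\sigma T)^{2/3}\}$, even if any past pair may be replayed. Here $\sigma$ is a weighted mean of square-root delays. We give a protocol that attains this tradeoff on every network, within a factor $O(\log^2T)$, using one query per source and round. In particular, the best recall error compatible with $O(\sqrt T)$ regret is $\tilde\Theta(T^{3/4})$.

## 1. Introduction

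An *associative memory* (AM) is useful to the extent that a stored key still retrieves its value later. Many sequence models can be read as AMs that are written by online optimization [3].

Wang, Zecchin and Simeone [1] carried this view to networks. In their *distributed associative memory* (DAM), each agent should recall, at every time, the past pairs of the agents it is interested in. Their protocol DAM-TOGD exchanges gradients over routing trees and has $O(\sqrt T)$ regret. A sequel treats dynamic regret [2]. Neither bound concerns the loss of the *current* memory on *past* pairs.

That loss has been studied for a single learner. It is the criterion of incremental empirical risk minimization, for which [4] uses periodic recomputation under a privacy constraint. Its gradient complexity is studied in [5] for smooth, strongly convex losses, with lower bounds for span-restricted methods. In continual learning, forgetting has been bounded for single-pass methods [6], and replay is a standard remedy [7]. These works do not require the same iterates to have small regret. To our knowledge, the joint problem was open even for one agent.

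The main contributions, summarized in Table 1, are as follows:

- We formalize the recall error of a DAM protocol (Sec. 2). It is linear in $T$ for DAM-TOGD and for every query protocol without replay (Sec. 3).
- We prove that, even with replay, the regret guarantee of [1] cannot be accompanied by a recall error of $o(T^{3/4})$. The lower bound covers randomized protocols and every regret level (Sec. 4).
- We propose *DAM via paced replay* (DAM-PR), which matches the lower bound in the horizon, the regret, the weights and the delays, up to a factor $O(\log^2T)$ (Sec. 5).

**Table 1.** Worst-case recall error. The notation $\tilde\Theta$ hides a factor $O(\log^2T)$.

| Access to the losses | Regret | Recall error |
|---|---|---|
| Full information | $O(\sqrt T)$ | $O(\sqrt T)$ |
| Queries without replay | any | $\Theta(T)$ |
| Queries with replay | $O(\sigma\sqrt T)$ | $\tilde\Theta(\sigma^{1/2}T^{3/4})$ |
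| Queries with replay | $\sigma\sqrt T\lesssim R\lesssim(\sigma T)^{2/3}$ | $\tilde\Theta(\sigma T/\sqrt R)$ |
| Queries with replay | unconstrained | $\Theta((\sigma T)^{2/3})$ |

## 2. Problem Setting

We use the model of [1]. In round $t$, each of $N$ agents $m$ receives a key–value pair, which defines a retrieval loss $f_{m,t}$. The losses are convex and differentiable, with $\|\nabla f_{m,t}\|\le L_m$ on a closed convex set $\mathcal X$ of diameter $B$. They are fixed in advance. All norms are Frobenius norms.

Fix an agent $n$ and drop its index. It assigns weights $w_m>0$, summing to one, to its *sources* $m\in\mathcal W$. The round trip to source $m$ takes $\tau_m\ge0$ rounds. Rescale so that $B=1$ and $\bar L=\sum_mw_mL_m=1$. In the original units, all bounds are multiplied by $B\bar L$. Define

$$a_m=w_mL_m,\quad \delta_m=1+\tau_m,\quad \Delta=\max_m\delta_m,\quad \sigma=\sum_ma_m\sqrt{\delta_m}\in[1,\sqrt\Delta].$$

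In round $t$ of a *$q$-query protocol*, the agent plays a memory $\mathbf X_t\in\mathcal X$. It also sends each source $m$ up to $q$ queries $(s,\mathbf Y)$, with $s\le t$ and $\mathbf Y\in\mathcal X$. The answer $(f_{m,s}(\mathbf Y),\nabla f_{m,s}(\mathbf Y))$ can be used from round $t+\delta_m$ on. The agent learns about the losses only through these answers. Randomization, storage and computation are unrestricted.

A query with $s<t$ is a *replay*. DAM-TOGD is a one-query protocol that always asks $(t,\mathbf X_t)$.

Let $F_t=\sum_{s\le t}\sum_mw_mf_{m,s}$ and $F_t^*=\min_{\mathcal X}F_t$. The *regret* and the *recall error* are

$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\sum_mw_mf_{m,t}(\mathbf X_t)-F_T^*,\qquad \mathrm{Rec}(T)=\max_{t\le T}\big(\mathbb EF_{t-1}(\mathbf X_t)-F_{t-1}^*\big).$$

Each round's weighted loss varies by at most one over $\mathcal X$. Hence

$$\big|(F_t(\mathbf X)-F_t^*)-(F_s(\mathbf X)-F_s^*)\big|\le|t-s|,\tag{1}$$

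and in particular $\mathrm{Rec}(T)\le T$.

Throughout, $T$ is known and $T\ge\max\{T_0,\Delta^4\}$. The symbols $T_0,c,C$ denote positive absolute constants. Agents run their protocols separately, so the upper bounds hold for all agents at once.

## 3. Preliminaries

In this section, we examine two reference cases.

### 3.1. Full-Information DAM

An agent that knows the past losses as functions can play the minimizer of $F_{t-1}(\mathbf X)+\frac{\sqrt T}{2}\|\mathbf X-\mathbf X_1\|^2$. This is follow-the-regularized-leader, whose regret is at most $\frac32\sqrt T$ [8, Theorem 2.11]. Its recall error is at most $\frac12\sqrt T$ by definition. The conflict found below therefore comes from learning through queries.

### 3.2. DAM without Replay

DAM-TOGD can fail to recall even with scalar linear attention. Let $\mathcal X=[-\frac12,\frac12]$, and use the learning rate of [1, Corollary 1], which is at least $c_0/\sqrt T$ for a constant $c_0$. Put $s=\Delta+\lceil\sqrt T/c_0\rceil$. Give every source the loss $X$ in the first $T-s$ rounds and $-X$ afterwards. Each of the last $s-\Delta$ updates before round $T$ pushes the memory up by at least $c_0/\sqrt T$. Thus $X_T=\frac12$ and $\mathrm{Rec}(T)\ge T-2s$.

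On general convex losses, no other update rule avoids linear recall error.

**Theorem 1.** *For every $q$, there is a ball $\mathcal X$ on which every $q$-query protocol without replay has $\mathrm{Rec}(T)\ge cT$ for some loss sequence.*

*Proof.* See Appendix A.4. ∎

## 4. Lower Bound

In this section, we allow replay of the entire history. Define

$$\Psi(R)=\max\Big\{\frac{\sigma T}{\sqrt R},\ (\sigma T)^{2/3}\Big\}.$$

**Theorem 2.** *For every $q$, there is a ball $\mathcal X$ of matrices with $T$ rows and $O(qNT^5)$ columns such that the following holds for all $R\in[\sqrt T,\infty]$. If a $q$-query protocol has $\mathrm{Reg}(T)\le R$ on every loss sequence, then on some loss sequence*

$$\mathrm{Rec}(T)\ge c\,\Psi(R).$$

*Proof.* See Appendix A. ∎

In the hard instance, the last $K\approx8R$ pairs reward a previously hidden direction. Moving in that direction disturbs all older pairs, unless about $K$ further hidden coordinates move with it. The old losses look constant until the direction appears, so earlier replay is useless. The remaining $K$ rounds are too few to find all those coordinates. The agent must either stay and incur regret $\Omega(K)$, or move and incur recall error $\Omega(\sigma T/\sqrt K)$.

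The chain of hidden coordinates adapts the constructions of [9, 10]. We use the sparsemax smoothing [11] to make the losses differentiable.

Cooperation does not change the exponents. If all agents pool their answers instantly, agent $n$ is running a $qN$-query protocol with zero delays, and Theorem 2 applies with $\sigma=1$.

## 5. Proposed Method

In this section, we show that Theorem 2 is tight up to logarithmic factors.

### 5.1. Protocol

Replay takes time and injects noise, and both add regret. DAM-PR pays for them as follows. After learning for a while, the agent pulls its iterate slightly back toward a reference point with good recall. This lowers the regret bound in proportion to the squared displacement. The agent then replays for a time proportional to the same squared displacement, and does so at every dyadic time scale.

The pull-back is the averaging step of Lookahead [12]. Charging oracle calls to a decrease in squared distance also appears in the infeasible projections of [13].

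Given a parameter $K$ with $\sigma\sqrt T\le K\le(\sigma T)^{2/3}$, set

$$\eta=1/K,\qquad\epsilon=48\sigma/\sqrt K,\qquad J=\lceil\log_2T\rceil,\qquad\theta=1/J.$$

We first describe an eight-query protocol and then reduce it to one query.

**Update.** For a step size $\nu$, let $\beta_m=a_m/(\nu\sigma\sqrt{\delta_m})$. With $\mathbf G_{m,i}$ the gradient obtained from source $m$ at $\mathbf Y_i$, the update is

$$\mathbf Y_i=\Pi_{\mathcal X}\left[\frac{\sum_m\big(\beta_m\mathbf Y_{i-\delta_m}-w_m\mathbf G_{m,i-\delta_m}\big)}{\sum_m\beta_m}\right].\tag{2}$$

Each gradient is thus applied at the point where it was evaluated. Related devices are the averaging of delayed iterates in [14] and the proximal anchors in [15].

**Learn$(\mathbf X)$.** Set $\mathbf Y_i=\mathbf X$ for $i\le1$, and use (2) with $\nu=\eta$ for $2\le i\le2\Delta$. In its $i$-th round, $1\le i\le\Delta$, the routine plays $\mathbf Y_i$ and queries the current losses there to obtain $\mathbf G_{m,i}$. All other $\mathbf G_{m,i}$ are zero. After $2\Delta$ rounds it returns the convex combination

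$$\mathbf X^+=\eta\sum_m\beta_m\sum_{i=2\Delta-\delta_m+1}^{2\Delta}\mathbf Y_i.$$

**Replay$(\mathbf S,\gamma)$.** This routine uses the losses of the first $p$ rounds, with $p$ specified below. Put

$$b=\lfloor\gamma\sigma^2/(\epsilon\Delta)\rfloor,\qquad \ell=(b+1)\Delta.$$

If $\gamma=0$ or $p=0$, return $\mathbf S$ at once. Otherwise set $\mathbf Y_i=\mathbf S$ for $i\le0$, and use (2) with $\nu=\gamma/\ell$ for $1\le i\le\ell$. For $1-\Delta\le i<\ell$, round $i+\Delta$ of the call requests $\mathbf G_{m,i}=\frac pT\nabla f_{m,s}(\mathbf Y_i)$, with a fresh uniform $s\in\{1,\dots,p\}$. After $(b+2)\Delta$ rounds, return $\frac1\ell\sum_{i=1}^\ell\mathbf Y_i$.

**Repair$(\mathbf S,\mathbf V)$.** This is Replay$(\mathbf S,\gamma)$ with $\gamma=\theta\|\mathbf S-\mathbf V\|^2/(24\epsilon)$.

**Schedule.** Divide time into *phases* of $\Delta$ rounds. As in [16], independent copies of the procedure take turns. There are four copies, each playing in every fourth phase. A *slot* of a copy consists of four consecutive phases, of which it plays the third. Algorithm 1 handles an interval $I$ of at most $2^j$ slots, given a starting point $\mathbf S$ and a reference point $\mathbf V$.

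> **Algorithm 1:** $\mathrm{Run}_j(I,\mathbf S,\mathbf V)$
>
> 1. Let $b$ be the integer defined by Repair$(\mathbf S,\mathbf V)$. Play $\mathbf V$ in the first $\min\{b,|I|\}$ slots. If $b\ge|I|$, return $\mathbf S$.
> 2. Otherwise, starting at the beginning of $I$, compute $\mathbf X=$ Repair$(\mathbf S,\mathbf V)$. Let $I'$ be the last $|I|-b$ slots.
> 3. If $j=0$, compute $\mathbf Z=$ Learn$(\mathbf X)$ in the last two phases of the single slot $I'$.
> 4. If $j\ge1$, split $I'$ into its first $\lceil|I'|/2\rceil$ slots $I_1$ and the rest $I_2$. Compute $\mathbf S_1=\mathrm{Run}_{j-1}(I_1,\mathbf X,\mathbf X)$ and then $\mathbf Z=\mathrm{Run}_{j-1}(I_2,\mathbf S_1,\mathbf X)$.
> 5. Return $\theta\mathbf X+(1-\theta)\mathbf Z$.

Step 2 ends within the first two phases of $I'$. This is early enough for the call on $I_1$, whose own Repair has $\gamma=0$. Every call has its output by the end of its last slot.

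Group the rounds into *epochs* of length $P=4\Delta\lceil K/\Delta\rceil\in[4K,8K]$, and pad the last epoch with zero losses.

> **Algorithm 2:** DAM-PR (one copy at agent $n$)
>
> Choose any $\mathbf Z_1=\mathbf V_1\in\mathcal X$. For $e=1,2,\dots$:
>
> 1. Let $I_e$ be the slots whose playing phase lies in epoch $e$. All replays in $I_e$ use $p=p_e=\max\{0,(e-2)P\}$.
> 2. Put $\mathbf S_e=(\mathbf Z_e+\mathbf V_e)/2$ and compute $\mathbf Z_{e+1}=\mathrm{Run}_J(I_e,\mathbf S_e,\mathbf V_e)$.
> 3. In parallel, compute $\mathbf V^{(0)}=$ Replay$(\mathbf S_e,\theta/(24\epsilon))$, and then $\mathbf V^{(i+1)}=$ Repair$\big((\mathbf S_e+\mathbf V^{(i)})/2,\mathbf V^{(i)}\big)$ for $0\le i<J$. Set $\mathbf V_{e+1}=\mathbf V^{(J)}$.

Each copy sends at most two queries per source and round. To use one query in total, treat eight real rounds as one simulated round whose loss is their average. Replace each query by a query to a uniformly random one of the eight corresponding losses. Send the queries one per real round, with the Learn query, if there is one, in the last.

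### 5.2. Regret and Recall Analysis

**Theorem 3.** *Let $\sigma\sqrt T\le K\le(\sigma T)^{2/3}$. On every domain and loss sequence satisfying Sec. 2, the one-query protocol DAM-PR has*

$$\mathrm{Reg}(T)\le448K,\qquad\mathrm{Rec}(T)\le C\,\frac{\sigma T}{\sqrt K}\log^2T.$$

*Proof.* See Appendix B. ∎

Let $\mathrm{Rec}^*(R)$ be the least worst-case recall error of a one-query protocol whose worst-case regret is at most $R$. The worst case is over domains and loss sequences. Theorems 2 and 3 determine this function.

**Corollary 1.** *For all weights and delays, and all $R\ge448\sigma\sqrt T$,*

$$c\,\Psi(R)\le\mathrm{Rec}^*(R)\le C\,\Psi(R)\log^2T.$$

*Without a regret constraint, $\mathrm{Rec}^*(\infty)=\Theta((\sigma T)^{2/3})$.*

*Proof.* See Appendix C. ∎

The constant $Q_n$ in [1, Theorem 3] satisfies $2Q_n\ge1+\sum_ma_m\tau_m\ge\sigma^2$. Agent $n$'s term in the regret bound of [1, Corollary 1] is therefore at least $\sigma\sqrt T$. With $K=\sigma\sqrt T$, DAM-PR retains that bound up to an absolute constant, and it sends no more queries than DAM-TOGD. It lowers the recall error from linear to $O(\sigma^{1/2}T^{3/4}\log^2T)$. In return, the sources must keep their past pairs.

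## 6. Examples

In this section, we evaluate the rates for two networks with equal constants $L_m$.

**Uniform interest on a path:** An end agent of an $N$-node path with uniform weights has $\sigma=\Theta(\sqrt N)$. At regret $\Theta(\sqrt{NT})$, its optimal recall error is $\tilde\Theta(N^{1/4}T^{3/4})$. Without a regret constraint, it is $\Theta(N^{1/3}T^{2/3})$.

**Weak interest in a distant agent:** Suppose an agent puts weight $\tau^{-1/2}$ on one source with round-trip delay $\tau$, and the rest on itself. Then $\sigma\le1+\sqrt2$. For $T\ge(1+\tau)^4$, the bounds agree with those of an isolated agent up to constants, however large $\tau$ is.

## 7. Conclusion

We have shown that regret and recall are competing objectives for DAM protocols based on gradient queries. Between regret $\sigma\sqrt T$ and $(\sigma T)^{2/3}$, the optimal pairs satisfy $\mathrm{Reg}\cdot\mathrm{Rec}^2\approx\sigma^2T^2$, up to logarithmic factors.

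Whether the factor $\log^2T$ is necessary remains open. The lower bounds use high dimension and the full class of losses assumed in [1]. They do not apply to the particular linear and quadratic losses in [1, Table 1], for which Theorem 3 holds but need not be optimal.

## Appendix A. Proof of Theorems 1 and 2

### A.1. The Instance

Let $\xi=1/(200T)$. For a vector $z$, define

$$\operatorname{smax}(z)=\max_{u}\Big\{\langle u,z\rangle-\frac\xi2\|u\|^2\Big\},$$

where $u$ ranges over probability vectors. This function is convex and differentiable, and its gradient is the maximizer $u$. It satisfies $\max_iz_i-\xi/2\le\operatorname{smax}(z)\le\max_iz_i$.

If $u_i>0$, optimality gives $z_i-\xi u_i\ge z_j-\xi u_j$ for all $j$, and so $z_i>z_j-\xi$. Therefore, *entries that lie at least $\xi$ below another entry can be deleted without changing the value or the gradient.*

Let $K_0=\lfloor(\sigma T)^{2/3}/6\rfloor$. Fix an integer $K$ with $\Delta\le K\le K_0$, and put $\mu=\sigma/\sqrt{8K}$ and $t_0=T-K+1$. Then

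$$\mu\le1,\qquad K\le\mu T/4\le T/4.\tag{A-1}$$

Let $\mathcal X$ be the ball of radius $\frac12$ about the origin in $\mathbb R^{T\times d}$, where $d=\lceil(1+qN)T^2/\xi^3\rceil$. For each row $a=0,\dots,2K-1$, draw an independent uniform column $\pi_a$, and write $x_a=\mathbf X[a,\pi_a]$. For $1\le i\le K$, define

$$z_{m,i}(\mathbf X)=\sqrt{\frac{\delta_m}{2K}}\;x_0-\frac1{\sqrt{\delta_m}}\sum_{a=i}^{i+\delta_m-1}x_a-2i\xi.$$

The losses are

$$f_{m,t}=\begin{cases}\frac{L_m}2\operatorname{smax}(0,z_{m,1},\dots,z_{m,K}),&t<t_0\quad\text{(old losses)},\\[2pt]-L_mx_0,&t\ge t_0\quad\text{(new losses)}.\end{cases}$$

Since $\|\nabla z_{m,i}\|\le2$, they satisfy the assumptions of Sec. 2.

Let $\mathbf U$ have $x_0=\frac13$, $x_a=\frac1{3\sqrt{2K}}$ for $1\le a<2K$, and zeros elsewhere. Then $\mathbf U\in\mathcal X$ and $z_{m,i}(\mathbf U)<0$, so the old losses are nonpositive at $\mathbf U$. Hence

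$$F_{t-1}^*\le-(t-t_0)/3\qquad\text{for }t_0\le t\le T+1.\tag{A-2}$$

### A.2. Bounding the Information

Consider a modified run of the protocol, with the same random seed. In it, a query to an old loss sent in round $t_0+j$ is answered after deleting all entries $z_{m,i}$ with $i>j$. For $j\le0$, only the entry $0$ remains. Queries to new losses are answered truthfully.

Given the query, an answer requested from source $m$ in round $t_0+j$ depends only on those $\pi_a$ with $a<j+\delta_m$. It becomes usable in round $t_0+j+\delta_m$. By induction, every point played or queried in round $t_0+j$ depends only on the seed and on $(\pi_a)_{a<j}$.

Call such a point *good* if $|x_a|\le\xi/(2\sqrt K)$ for all $a\ge j$. By independence, $\mathbb E\sum_{a\ge j}x_a^2\le1/(4d)$. Markov's inequality shows that the point fails to be good with probability at most $K/(d\xi^2)$. There are at most $(1+qN)T$ points, so all are good with probability at least $1-\xi$.

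At a good point with $j\le0$, every $z_{m,i}$ is at most $\xi-2\xi=-\xi$. At a good point with $j\ge1$, we have $z_{m,i}\le z_{m,j}-\xi$ for all $i>j$. In both cases the deletion does not change the answer. Thus, when all points are good, the true run coincides with the modified run.

Let $\varphi=\sum_mw_mf_{m,1}$ be the weighted old loss. Since $j<K$ in every round, a good memory satisfies $z_{m,K}\ge\sqrt{\delta_m/(2K)}\,x_0-(2K+\frac12)\xi$. Consequently, it satisfies

$$\varphi(\mathbf X_t)\ge\mu\max\{x_0,0\}-(K+\tfrac12)\xi.$$

At any other point this inequality fails by at most $\frac12$, because $\varphi\ge-\xi/4$ and $\mu x_0\le\frac12$. Let $y_t=\mathbb E\max\{x_0(\mathbf X_t),0\}$ in the true run, with the expectation taken over $\pi$ as well. We obtain

$$\mathbb E\varphi(\mathbf X_t)\ge\mu y_t-2K\xi=\mu y_t-\frac K{100T}.\tag{A-3}$$

### A.3. Regret and Recall

Let $\rho$ be the worst-case recall error of the protocol. Worst cases dominate averages over $\pi$. Thus (A-2) and (A-3) give

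$$R\ge\frac K3-\frac K{100}-\sum_{t=t_0}^Ty_t.\tag{A-4}$$

For $t\ge t_0$, we have $F_{t-1}=(T-K)\varphi-(t-t_0)x_0$. By (A-1), $(T-K)\mu-K\ge\mu T/2$. Therefore

$$\rho\ge\frac{\mu T}2y_t+\frac{t-t_0}3-\frac K{100}\qquad\text{for }t_0\le t\le T.\tag{A-5}$$

If $8R\le K_0$, take $K=\lceil8R\rceil$, which lies between $\Delta$ and $9R$. By (A-4), some $t\ge t_0$ has $y_t\ge\frac16$. Then (A-5) and (A-1) yield

$$\rho\ge\frac{\mu T}{12}-\frac{\mu T}{400}\ge\frac{\sigma T}{13\sqrt{72R}}\ge c\,\Psi(R).$$

If $8R>K_0$, take $K=K_0$, which is at least $\Delta$ by the assumption on $T$. In this case $\Psi(R)=O(K_0)$. At $t=T$, (A-5) gives $\rho\ge(K_0-1)/3-K_0/100\ge c\,\Psi(R)$. This proves Theorem 2. ∎

### A.4. Protocols without Replay

Take $K=\lfloor T/8\rfloor$ and $\mu=\frac12$, and replace the old losses by $\frac{L_m}2\operatorname{smax}(0,x_0-x_1-2\xi)$. Then (A-1) holds, and the point with $x_0=x_1=\frac13$ gives (A-2).

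In the modified run, answer all queries to old losses with the second entry deleted. Without replay, these queries occur before round $t_0$, so they are independent of $(\pi_0,\pi_1)$. Every played point is independent of $\pi_1$.

As in A.2, with probability at least $1-\xi$, all these queries have $|x_0|,|x_1|\le\xi/2$ and all played points have $|x_1|\le\xi/2$. On this event the two runs coincide and $\varphi(\mathbf X_t)\ge\mu\max\{x_0,0\}-\frac32\xi$. Hence (A-3) and (A-5) hold again. Taking $t=T$ gives $\rho\ge(K-1)/3-K/100\ge cT$, which proves Theorem 1. ∎

## Appendix B. Proof of Theorem 3

We first analyze the eight-query protocol. We use only that each returned gradient is conditionally unbiased and has norm at most $L_m$. Statements about a routine are conditional on the history before its call.

For a comparator $\mathbf U\in\mathcal X$ fixed by that history, write $D(\mathbf X)=\|\mathbf X-\mathbf U\|^2$. For $0<\alpha<1$ and $\mathbf S=\alpha\mathbf V+(1-\alpha)\mathbf Z$, expanding the squares gives

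$$\alpha D(\mathbf V)+(1-\alpha)D(\mathbf Z)=D(\mathbf S)+\frac\alpha{1-\alpha}\|\mathbf S-\mathbf V\|^2.\tag{B-1}$$

### B.1. Bounding Learn and Replay

The coefficients in (2) satisfy

$$\sum_m\beta_m\delta_m=\frac1\nu,\qquad\sum_m\frac{a_m^2}{\beta_m}=\nu\sigma^2.\tag{B-2}$$

The point $\mathbf Y_i$ minimizes $\sum_m\big[2w_m\langle\mathbf G_{m,i-\delta_m},\mathbf Y\rangle+\beta_m\|\mathbf Y-\mathbf Y_{i-\delta_m}\|^2\big]$ over $\mathcal X$. Put $r_{m,i}=\|\mathbf Y_i-\mathbf Y_{i-\delta_m}\|$. By strong convexity,

$$\sum_m\big[2w_m\langle\mathbf G_{m,i-\delta_m},\mathbf Y_i-\mathbf U\rangle+\beta_mr_{m,i}^2\big]\le\sum_m\beta_m\big[D(\mathbf Y_{i-\delta_m})-D(\mathbf Y_i)\big].\tag{B-3}$$

We also need a comparison principle. Suppose $u_i=u$ for $i\le i_0$, where $i_0\ge0$. Suppose further that $\sum_m\beta_m(u_i-u_{i-\delta_m})\le A$ for $i>i_0$, where $A\ge0$. Then

$$u_i\le u+\nu A(i+\Delta)\qquad\text{for }i\ge-\Delta.\tag{B-4}$$

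This follows by induction, since by (B-2) the right side satisfies the recursion with equality.

**Lemma 1.** *Let $\mathcal R$ be the loss of the $\Delta$ points played by Learn$(\mathbf X)$, minus the loss of $\mathbf U$ in the same rounds. Then*

$$\mathbb E\big[2\eta\mathcal R+D(\mathbf X^+)\big]\le D(\mathbf X)+\eta^2\sigma^2\Delta.$$

*Every played point is within $2\eta\Delta$ of $\mathbf X$.*

*Proof.* With $\mathbf G=\mathbf G_{m,i-\delta_m}$, completing the square gives

$$2w_m\langle\mathbf G,\mathbf Y_i-\mathbf Y_{i-\delta_m}\rangle+\beta_mr_{m,i}^2\ge-w_m^2\|\mathbf G\|^2/\beta_m.$$

Insert this in (B-3) and sum over $2\le i\le2\Delta$. By telescoping, (B-2) and convexity of $D$,

$$2\sum_{i=1}^\Delta\sum_mw_m\langle\mathbf G_{m,i},\mathbf Y_i-\mathbf U\rangle\le\frac{D(\mathbf X)-D(\mathbf X^+)}\eta+\eta\sigma^2\Delta.$$

Taking expectations and using convexity of the losses gives the first claim. Projection is nonexpansive, so (B-4) applies to $u_i=\|\mathbf Y_i-\mathbf X\|$ with $A=\sum_ma_m=1$. This gives the second claim. ∎

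Let $h=(F_p-F_p^*)/T$, where $p\le T$. This function is nonnegative, convex and $1$-Lipschitz.

**Lemma 2.** *For any $\epsilon,\gamma>0$, the output $\mathbf X$ of Replay$(\mathbf S,\gamma)$ satisfies*

$$\mathbb Eh(\mathbf X)\le h(\mathbf U)+\frac{D(\mathbf S)}{2\gamma}+2\epsilon,\qquad\mathbb ED(\mathbf X)\le D(\mathbf S)+4\gamma\big(h(\mathbf U)+2\epsilon\big).$$

*Proof.* The case $p=0$ is immediate. Otherwise let $g_m=\frac1T\sum_{s\le p}f_{m,s}$, which is convex and $L_m$-Lipschitz. Split $\mathbf Y_i-\mathbf U$ at $\mathbf Y_{i-\delta_m}$ and use unbiasedness there. This gives

$$\mathbb E\langle\mathbf G_{m,i-\delta_m},\mathbf Y_i-\mathbf U\rangle\ge\mathbb E\big[g_m(\mathbf Y_{i-\delta_m})-g_m(\mathbf U)-L_mr_{m,i}\big]\ge\mathbb E\big[g_m(\mathbf Y_i)-g_m(\mathbf U)-2L_mr_{m,i}\big].$$

We have $\beta_mr^2-4a_mr\ge-4a_m^2/\beta_m$, and the choice of $\ell$ ensures $\nu\sigma^2\le\epsilon$. Thus (B-3) implies

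$$2\mathbb Eh(\mathbf Y_i)+\sum_m\beta_m\mathbb E\big[D(\mathbf Y_i)-D(\mathbf Y_{i-\delta_m})\big]\le2h(\mathbf U)+4\epsilon.\tag{B-5}$$

Summed over $1\le i\le\ell$, the second term is at least $-D(\mathbf S)/\nu$. Convexity of $h$ and $\nu\ell=\gamma$ give the first claim.

For the second claim, drop $h(\mathbf Y_i)\ge0$ from (B-5) and apply (B-4) to $u_i=\mathbb ED(\mathbf Y_i)$. Then use $i+\Delta\le2\ell$ and convexity of $D$. ∎

Call $\mathbf U$ *admissible* if $h(\mathbf U)\le\epsilon$. Let $\mathbf X=$ Repair$(\mathbf S,\mathbf V)$ and $r=\|\mathbf S-\mathbf V\|$. Apply Lemma 2 first with comparator $\mathbf V$, and then with an admissible comparator. This yields

$$\mathbb Eh(\mathbf X)\le h(\mathbf V)+14J\epsilon,\qquad\mathbb ED(\mathbf X)\le D(\mathbf S)+\frac{\theta r^2}2.\tag{B-6}$$

Both inequalities are trivial when $r=0$. The definition of $b$ also gives

$$b\Delta\le\frac{\theta r^2\sigma^2}{24\epsilon^2}\le\frac{\theta r^2K}4.\tag{B-7}$$

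In particular, step 3 of Algorithm 2 takes at most $(J+1)(K/(4J)+2\Delta)$ rounds. This is at most $P$, because $K\ge\sqrt T\ge\Delta T^{1/4}\ge\Delta(J+1)$. So that step finishes in time.

### B.2. Bounding Run

Let $\mathcal R_I$ be the loss of a copy in the rounds it plays in $I$, minus the loss of $\mathbf U$ in those rounds. Put $c_j=(1-\theta)^j$.

**Lemma 3.** *Let $|I|\le2^j$, and let $\mathbf O$ be the output of $\mathrm{Run}_j(I,\mathbf S,\mathbf V)$.*

*(a) For every round $t$ that the copy plays in $I$,*

$$\mathbb Eh(\mathbf X_t)\le h(\mathbf V)+14(j+1)J\epsilon+2\eta\Delta.$$

*(b) For every admissible $\mathbf U$,*

$$\mathbb E\big[2\eta c_{j+1}\mathcal R_I+D(\mathbf O)\big]\le D(\mathbf S)+\theta\|\mathbf S-\mathbf V\|^2+\eta^2\sigma^2\Delta|I|.$$

*If $\mathbf S=\mathbf V$, the term $\theta\,\mathbb E\|\mathbf O-\mathbf S\|^2$ may be added to the left side of (b).*

*Proof.* We use induction on $j$. The integer $b$ and the intervals $I',I_1,I_2$ are determined by the inputs. They do not depend on the randomness of the call.

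(a) In the first $b$ slots, the memory is $\mathbf V$. For later slots, (B-6) gives $\mathbb Eh(\mathbf X)\le h(\mathbf V)+14J\epsilon$. If $j=0$, the played points lie within $2\eta\Delta$ of $\mathbf X$ by Lemma 1. If $j\ge1$, both recursive calls have reference point $\mathbf X$, and the induction hypothesis applies conditionally on their inputs.

(b) Put $r=\|\mathbf S-\mathbf V\|$. Each round of step 1 adds at most one to $\mathcal R_I$. By (B-7), these rounds contribute at most $2\eta b\Delta\le\theta r^2/2$ to the left side. This settles the case $b\ge|I|$, in which $\mathbf O=\mathbf S$.

Otherwise, conditionally on the history up to the end of step 2,

$$\mathbb E\big[2\eta c_j\mathcal R_{I'}+D(\mathbf Z)\big]\le D(\mathbf X)+\eta^2\sigma^2\Delta|I'|.\tag{B-8}$$

For $j=0$, this is Lemma 1. For $j\ge1$, add the induction hypotheses for the two calls. The first call supplies $\theta\,\mathbb E\|\mathbf S_1-\mathbf X\|^2$ on the left, which cancels the same term on the right of the second.

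Multiply (B-8) by $1-\theta$, add $\theta D(\mathbf X)$, and use (B-1). This gives

$$\mathbb E\big[2\eta c_{j+1}\mathcal R_{I'}+D(\mathbf O)+\theta\|\mathbf O-\mathbf X\|^2\big]\le D(\mathbf X)+\eta^2\sigma^2\Delta|I'|.$$

Average over $\mathbf X$ using (B-6), and add the contribution of step 1. This proves (b). If $\mathbf S=\mathbf V$, then $b=0$ and $\mathbf X=\mathbf S$, which gives the final assertion. ∎

### B.3. Recall Bound

Let $h_e$ be the function $h$ for $p=p_e$. Apply Lemma 2 with a minimizer of $h_e$ as comparator. In step 3 of Algorithm 2, this gives $\mathbb Eh_e(\mathbf V^{(0)})\le14J\epsilon$. By (B-6), it follows that $\mathbb Eh_e(\mathbf V_{e+1})\le14J(J+1)\epsilon$.

By (1), $h_{e+1}\le h_e+P/T$, and we also have $h_1=0$. For any round $t$ in epoch $e$, Lemma 3(a) therefore yields

$$\mathbb Eh_e(\mathbf X_t)\le28J(J+1)\epsilon+P/T+2\Delta/K.$$

Since $0\le t-1-p_e\le2P$, another use of (1) gives

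$$\mathrm{Rec}(T)\le28J(J+1)\epsilon T+3P+2\Delta T/K=O\big(J^2\sigma T/\sqrt K\big).\tag{B-9}$$

The last step uses $P\le8K\le8\sigma T/\sqrt K$ and $\Delta\le\sqrt K$.

### B.4. Regret Bound

The minimizer of $F_T$ need not be admissible in earlier epochs. We replace it by a deterministic sequence, using a lazy form of the be-the-leader argument [17].

Let $M$ be the number of epochs, so that $MP\le2T$. Let $\mathbf U_M$ minimize $F_{MP}=F_T$. Going backward, set $\mathbf U_e=\mathbf U_{e+1}$ if $F_{eP}(\mathbf U_{e+1})\le F_{eP}^*+32K$. Otherwise, let $\mathbf U_e$ minimize $F_{eP}$ and count a *switch*. If there are $\chi$ switches, then

$$\sum_{e=1}^M\big(F_{eP}-F_{(e-1)P}\big)(\mathbf U_e)=F_T^*-\sum_{e<M}\big[F_{eP}(\mathbf U_{e+1})-F_{eP}(\mathbf U_e)\big]\le F_T^*-32K\chi.\tag{B-10}$$

By (1), $h_e(\mathbf U_e)\le(32K+2P)/T\le48K/T\le\epsilon$. Thus $\mathbf U_e$ is admissible in epoch $e$.

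Fix a copy, condition on $(\mathbf Z_e,\mathbf V_e)$, and take $\mathbf U=\mathbf U_e$. By (B-6) and (B-1) with $\alpha=\frac12$,

$$\mathbb ED(\mathbf V^{(i+1)})\le\tfrac12D(\mathbf S_e)+\tfrac12\mathbb ED(\mathbf V^{(i)}).$$

Since $D\le1$ and $2^{-J}\le1/T$, we get $\mathbb ED(\mathbf V_{e+1})\le D(\mathbf S_e)+1/T$. Add this to Lemma 3(b). By (B-1), $2D(\mathbf S_e)+\theta\|\mathbf S_e-\mathbf V_e\|^2\le D(\mathbf Z_e)+D(\mathbf V_e)$, so

$$\mathbb E\big[2\eta c_{J+1}\mathcal R_{I_e}+D(\mathbf Z_{e+1})+D(\mathbf V_{e+1})\big]\le D(\mathbf Z_e)+D(\mathbf V_e)+\frac{\eta^2\sigma^2P}4+\frac1T.$$

Now sum over epochs and copies. The sum of $D(\mathbf Z_e)+D(\mathbf V_e)$ over the four copies lies in $[0,8]$, and it telescopes except at switches. The total excess loss $\mathcal R$ against the sequence $(\mathbf U_e)$ therefore satisfies

$$2\eta c_{J+1}\mathbb E\mathcal R\le8(1+\chi)+2\eta^2\sigma^2T+4.$$

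Since $c_{J+1}\ge\frac18$, we have $\mathbb E\mathcal R\le48K+32K\chi+8\sigma^2T/K$. Adding (B-10) cancels the switches and leaves

$$\mathrm{Reg}(T)\le48K+8\sigma^2T/K\le56K.\tag{B-11}$$

### B.5. Reduction to One Query

Run the eight-query protocol with horizon $T$ on the averaged losses, padded with zeros. Hold its memory fixed during each block of eight real rounds. The sampled gradients are conditionally unbiased and have norm at most $L_m$.

Only the playing copy can send a Learn query, and that query is sent after all eight current losses have appeared. All other queries concern earlier blocks. A query from block $i$ is sent by real round $8i$. Its answer is usable by round $8i+\delta_m\le8(i+\delta_m-1)+1$, which is the start of block $i+\delta_m$. The simulation thus respects the delays.

The real regret is eight times the simulated regret. By (1), the real recall error is at most eight times the simulated one, plus seven. Theorem 3 follows from (B-9) and (B-11). ∎

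## Appendix C. Proof of Corollary 1

The lower bounds follow from Theorem 2. For the first upper bound, apply Theorem 3 with $K=\min\{R/448,(\sigma T)^{2/3}\}$, and note that $\sigma T/\sqrt K=O(\Psi(R))$.

For $R=\infty$, periodic recomputation as in [4] removes the logarithms. Set $K=\lceil(\sigma T)^{2/3}\rceil$, $\epsilon=\sigma/\sqrt K$ and $\gamma=1/\epsilon$. A call to Replay then uses one query per source and round, and it takes at most $K+2\Delta\le3K$ rounds.

In each block of $3K$ rounds, run Replay from any point on all earlier losses, and play its output throughout the next block. Play any point in the first block. Lemma 2 gives $\mathbb Eh\le\frac52\epsilon$ for each output. By (1),

$$\mathrm{Rec}(T)\le\tfrac52\epsilon T+6K=O\big((\sigma T)^{2/3}\big).\qquad∎$$
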